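# Hybrid maximum principle at nonsmooth interfaces under a sharp condition on the order of contact

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a Mayer problem with mixed initial-terminal constraints whose dynamics depends on the region occupied by the state, solutions being understood in Filippov's sense. We prove a hybrid maximum principle for local minimizers that meet the interface at finitely many interior times, with only two regions present at each crossing. Transversality is replaced by a much weaker condition. For one crossing, it asks that the product of the times needed by the incoming and outgoing arcs to clear the $\varepsilon$-neighborhood of the interface be $o(\varepsilon)$ along a sequence. The interface only has to admit inward directions along the arcs, and neither convexity of the velocity sets nor controllability is required. The jump of the covector lies in the polar of one of two cones of inward directions. For one crossing of a Lipschitz interface with prescribed contact profiles, the condition is also necessary: with contact orders $k^-$ and $k^+$, the principle holds for all data if and only if $1/k^-+1/k^+>1$.

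## 1 Introduction

The Pontryagin Maximum Principle [18] requires some regularity of the dynamics with respect to the state. This regularity is lost in *regional* problems, where the state space is divided into regions that carry different dynamics. The appropriate necessary condition is then the Hybrid Maximum Principle (HMP), whose covector may jump when the trajectory meets the interface between regions.

For $C^1$ interfaces, the HMP is established in [2, 3, 14] for trajectories that are transverse to the interface on both sides of each crossing. The general hybrid principles [8, 9, 19], of which [8, 19] allow nonsmooth switching sets, concern problems in which an arc is not forced to remain in a region. They transfer to regional problems when all admissible velocities are transverse, but this reduction can fail otherwise [3, 4]. Sliding arcs on smooth interfaces are treated in [2, 15]. Problems in which only the running cost is discontinuous are studied in [1, 6], in the latter under a hypothesis weaker than transversality.

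The closest work is that of Bayen, Bouali and Nacry [5], where the interface is the zero set of a locally Lipschitz function $\psi$. Their Theorem 4.1 gives a jump $\nu v$, with $\nu\in\mathbb R$ and $v$ in the Clarke subdifferential of $\psi$. It assumes a fixed initial point, a free terminal point, two convexity conditions, and *strong transversality*: every velocity of both regions has a positive inner product with every Clarke subgradient. Endpoint constraints and weaker transversality are left open in [5, Section 5].

Our aim is to determine how much transversality the HMP needs. We consider Filippov minimizers that meet the interface at finitely many interior times, with only two regions present at each crossing. Let $r^-(\varepsilon)$ and $r^+(\varepsilon)$ be the times needed, backward and forward from a crossing, to clear the $\varepsilon$-neighborhood of the interface. For one crossing, our hypothesis is
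$$\liminf_{\varepsilon\downarrow0}\frac{r^-(\varepsilon)\,r^+(\varepsilon)}{\varepsilon}=0.\tag{1.1}$$
The main result, Theorem 4.1, improves on [5] in four respects.

- **Transversality.** Condition (1.1) involves the optimal trajectory only. It holds as soon as *one* of the two arcs is nontangential, however flat the contact of the other. To our knowledge, this case is not covered by earlier results, even for smooth interfaces.
- **Data.** Mixed initial-terminal constraints are allowed, with a possibly abnormal multiplier. The velocity sets need not be convex. The interface need not be Lipschitz, provided that it admits inward directions along the arcs.
- **Jump.** The jump is located more precisely. Under the hypotheses of [5], the Clarke subdifferential can be replaced by the smaller Michel–Penot subdifferential. At a corner, our condition can even exclude limiting normals to the interface.
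- **Sharpness.** For every pair of contact profiles violating (1.1), there is a problem with a Lipschitz interface for which the HMP fails (Theorem 4.2). With two quadratic contacts, it can fail for a hyperplane.

We do not regularize the interface. Near a crossing, we let the two reference arcs run simultaneously, each with its own clock. This changes the trajectory after the crossing by only $O(r^-r^+)$. A fixed point argument then chooses the mixture so as to produce an exact Filippov solution that satisfies the constraints.

The scheme combining needle variations, a fixed point theorem and separation goes back to [18], and its set-valued form is developed in [20]. Cones of inward directions and variations of the speed of time come from [10], and the sign argument on a cube is that of Poincaré and Miranda [17]. The new ingredient is the mixing construction of Section 3.

Section 2 states the problem and the hypotheses. Section 3 constructs the competitors. Section 4 contains the HMP, its consequences and the sharpness result. Section 5 discusses what is not covered.

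## 2 The regional optimal control problem

### 2.1 Notation and preliminaries

We write $d_A$ for the distance to a set $A$, and $[a]_+:=\max(a,0)$. A *cone* is a set stable under multiplication by positive numbers; it need not contain $0$. The polar of $K\subset\mathbb R^n$ is $K^\circ:=\{\nu\;;\;\nu\cdot\xi\le0\ \ \forall\xi\in K\}$. The normal cone to a convex set $S$ at $y\in S$ is $N_S(y):=(S-y)^\circ$.

If $A$ is nonempty, compact and convex with $0\notin A$, then
$$K_A:=\Big\{\xi\;;\;\max_{v\in A}v\cdot\xi<0\Big\}\quad\text{is a nonempty convex cone, and}\quad K_A^\circ=\mathbb R_+A.\tag{2.1}$$

For $\psi$ Lipschitz near $z$, set
$$\psi^{C}(z;\xi):=\limsup_{x\to z,\ \varepsilon\downarrow0}\frac{\psi(x+\varepsilon\xi)-\psi(x)}{\varepsilon},\qquad \psi^{MP}(z;\xi):=\sup_{b\in\mathbb R^n}\limsup_{\varepsilon\downarrow0}\frac{\psi(z+\varepsilon b+\varepsilon\xi)-\psi(z+\varepsilon b)}{\varepsilon}.$$
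These are the support functions of the Clarke and Michel–Penot subdifferentials [7, 16]. Both subdifferentials are nonempty, compact and convex, and both satisfy $\partial(-\psi)=-\partial\psi$. One has $\partial_{MP}\psi(z)\subset\partial_C\psi(z)$, and the first set reduces to $\{\nabla\psi(z)\}$ whenever $\psi$ is differentiable at $z$.

We shall use the Kakutani–Fan–Glicksberg theorem [11, 13]: *a multimapping with closed graph and nonempty convex values, from a nonempty compact convex subset of a Hausdorff locally convex space into itself, has a fixed point.*

### 2.2 Problem statement

Let $(Z_i)_{i\in\mathcal I}$ be a finite family of closed sets covering $\mathbb R^n$. The *interface* is $\Gamma:=\bigcup_{i\ne j}Z_i\cap Z_j$, and the *regions* are the disjoint open sets $X_i:=Z_i\setminus\Gamma$. A ball that does not meet $\Gamma$ lies in a single region.

Let $U\subset\mathbb R^d$ be nonempty. Let $f_i:\mathbb R^n\times\mathbb R^d\to\mathbb R^n$ be continuous, with $D_xf_i$ continuous. Following Filippov [12], set $F(x):=f_i(x,U)$ for $x\in X_i$, and
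$$F(x):=\{\theta f_i(x,u)+(1-\theta)f_j(x,u')\;;\;i\ne j,\ x\in Z_i\cap Z_j,\ \theta\in[0,1],\ u,u'\in U\}$$
for $x\in\Gamma$.

Given $C^1$ maps $g:\mathbb R^{2n}\to\mathbb R$ and $\phi:\mathbb R^{2n}\to\mathbb R^q$, and a closed convex set $S\subset\mathbb R^q$, we consider
$$\text{minimize } g(x(0),x(T))\quad\text{subject to}\quad\dot x(t)\in F(x(t))\ \text{ a.e.},\qquad\phi(x(0),x(T))\in S,\tag{2.2}$$
over absolutely continuous functions $x:[0,T]\to\mathbb R^n$. Local minimizers are understood in the uniform norm.

The differential inclusion of [5] corresponds to $Z_1=\{\psi\le0\}$ and $Z_2=\{\psi\ge0\}$, with $\psi$ locally Lipschitz. If moreover $0\notin\partial_C\psi$ on $\Gamma$, we speak of a *Lipschitz interface*.

Throughout the paper, $x^*$ is an admissible trajectory that meets $\Gamma$ exactly at finitely many times
$$0<\tau_1<\dots<\tau_N<T.$$
We set $z_m:=x^*(\tau_m)$, and we denote by $X_m^-$ and $X_m^+$ the regions occupied just before and just after $\tau_m$. The time $\tau_m$ is a *crossing time* if $X_m^-\neq X_m^+$, and a *touching time* otherwise. Let $\mathcal M$ be the set of indices of crossing times. We write $f(t,\cdot,\cdot):=f_i$ when $x^*(t)\in X_i$.

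**Assumption 2.1.** *The trajectory $x^*$ is as above. There is a bounded Borel function $u^*:[0,T]\to U$ such that $\dot x^*=f(t,x^*,u^*)$ a.e. For each $m\in\mathcal M$, the point $z_m$ belongs to only two of the sets $Z_i$.*

Fix $\delta_0>0$ such that the intervals $[\tau_m-\delta_0,\tau_m+\delta_0]$ are disjoint and contained in $(0,T)$. For $\varepsilon>0$, put
$$r_m^\pm(\varepsilon):=\max\{s\in[0,\delta_0]\;;\;d_\Gamma(x^*(\tau_m\pm s))\le\varepsilon\}.$$
These numbers are positive and tend to $0$ with $\varepsilon$. For small $\varepsilon$,
$$d_\Gamma(x^*(t))>\varepsilon\quad\text{for all }t\notin\bigcup_m[\tau_m-r_m^-(\varepsilon),\tau_m+r_m^+(\varepsilon)].\tag{2.3}$$

**Assumption 2.2.** $\displaystyle\liminf_{\varepsilon\downarrow0}\ \frac1\varepsilon\sum_{m\in\mathcal M}r_m^-(\varepsilon)\,r_m^+(\varepsilon)=0.$

The incoming ($-$) or outgoing ($+$) arc at $\tau_m$ is called *nontangential* if $d_\Gamma(x^*(\tau_m\pm s))\ge\kappa s$ on $[0,\delta_0]$ for some $\kappa>0$. In that case $r_m^\pm(\varepsilon)\le\varepsilon/\kappa$. Hence Assumption 2.2 holds whenever each crossing has at least one nontangential arc.

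### 2.3 Inward directions

**Definition 2.1.** *Let $D_m^\pm$ be the set of vectors $\xi$ for which there is $\delta>0$ such that*
$$x^*(\tau_m\pm s)+\varepsilon\xi'\in X_m^\pm\qquad\text{for all }s\in[0,\delta],\ \varepsilon\in(0,\delta],\ |\xi'-\xi|\le\delta.\tag{2.4}$$
*A* system of inward cones *is a family of nonempty convex cones $K_m^\pm\subset D_m^\pm$, $1\le m\le N$, such that $K_m^-=K_m^+$ at touching times.*

If $P\subset D_m^\pm$ is compact, a finite covering gives one $\delta>0$ for which (2.4) holds for all $\xi'$ with $d_P(\xi')\le\delta$.

**Lemma 2.1.** *Fix $m$ and a sign $\pm$. Suppose that $X_m^\pm$ coincides near $z_m$ with $\{\psi<0\}$, where $\psi$ is continuous. Then $K_A\subset D_m^\pm$ in each of the following cases, provided that $0\notin A$:*

(a) *$\psi$ is Lipschitz near $z_m$, and $A=\partial_C\psi(z_m)$;*

(b) *$\psi$ is Lipschitz near $z_m$, the arc is nontangential, and $A=\partial_{MP}\psi(z_m)$;*

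(c) *$\psi$ is Fréchet differentiable at $z_m$, the arc is nontangential, and $A=\{\nabla\psi(z_m)\}$.*

*Proof.* Let $\xi\in K_A$, and choose $\gamma>0$ with $\max_{v\in A}v\cdot\xi<-3\gamma$. Put $x_s:=x^*(\tau_m\pm s)$. Since $\psi(x_s)\le0$ for small $s$, the inclusion (2.4) holds, for $\delta$ small, whenever
$$\psi(x_s+\varepsilon\xi')-\psi(x_s)\le-\gamma\varepsilon.\tag{2.5}$$
In case (a), inequality (2.5) follows from the definition of $\psi^C$ and the Lipschitz property.

In cases (b) and (c), let $\kappa$ be the nontangentiality constant, let $R:=(|\xi|+2)/\kappa$, and take $|\xi'-\xi|\le1$. If $s\ge R\varepsilon$, then $|\varepsilon\xi'|<d_\Gamma(x_s)$, and (2.4) is clear. If $s\le R\varepsilon$, then $x_s=z_m+\varepsilon b$ with $b$ in a fixed ball, because $x^*$ is Lipschitz.

In case (c), the left side of (2.5) is then $\varepsilon\nabla\psi(z_m)\cdot\xi'+o(\varepsilon)$, uniformly in $b$ and $\xi'$. In case (b), the functions
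$$b\mapsto\varepsilon^{-1}\big[\psi(z_m+\varepsilon b+\varepsilon\xi)-\psi(z_m+\varepsilon b)\big]$$
are equi-Lipschitz on that ball, and their pointwise upper limit is less than $-3\gamma$. They are therefore at most $-2\gamma$ on the ball for small $\varepsilon$. In both cases, (2.5) holds for $\varepsilon$ small and $\xi'$ close to $\xi$. $\square$

## 3 Mixing of the arcs and construction of competitors

In this section, Assumptions 2.1 and 2.2 are in force and a system of inward cones is fixed. We write $g^*,\nabla g^*,\phi^*,D\phi^*$ for the values at $(x^*(0),x^*(T))$.

All the controls used in the construction take their values in one bounded set, and all the trajectories stay uniformly close to $x^*$. Multiplying the $f_i$ by a cutoff function equal to $1$ near $x^*([0,T])$, we may thus assume that, for these control values, the $f_i$ are bounded by $M$ and $L$-Lipschitz in $x$.

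### 3.1 A system with two clocks

Let $\tau$ be a crossing time, and let $f^-$ and $f^+$ be the dynamics before and after $\tau$. Given $r^\pm\in(0,\delta_0]$, put $t_0:=\tau-r^-$, $J:=[t_0,\tau+r^+]$ and
$$\Theta:=\Big\{\theta\in L^2(J)\;;\;0\le\theta\le1,\ \int_J\theta=r^-\Big\}.$$
This set is convex. With the weak topology, it is compact and metrizable.

Each $\theta\in\Theta$ defines two clocks
$$\chi^-(t):=t_0+\int_{t_0}^t\theta,\qquad\chi^+(t):=\tau+\int_{t_0}^t(1-\theta).$$
The first runs through $[t_0,\tau]$ and the second through $[\tau,\tau+r^+]$. They satisfy $\chi^-(t)+\chi^+(t)=t+\tau$. The *mixed system* is
$$\dot y=\theta\,f^-(y,u^*\circ\chi^-)+(1-\theta)\,f^+(y,u^*\circ\chi^+)\quad\text{a.e. on }J.\tag{3.1}$$
We shall use the change of variables formula $\int_a^b(h\circ\chi)\,\dot\chi=\int_{\chi(a)}^{\chi(b)}h$, valid for $h$ bounded and Borel and for $\chi$ Lipschitz and nondecreasing.

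**Lemma 3.1.** (a) *Let $y$ solve (3.1), and let $y^0$ solve $\dot y^0=f(t,y^0,u^*)$ on $J$. Then, for all $t\in J$,*
$$\big|y(t)-y^0(\chi^-(t))-y^0(\chi^+(t))+y^0(\tau)\big|\le e^{LT}\big(|y(t_0)-y^0(t_0)|+2LM\,r^-r^+\big).$$

(b) *The solution $y\in C(J,\mathbb R^n)$ of (3.1) depends continuously on $(y(t_0),\theta)\in\mathbb R^n\times\Theta$.*

*Proof.* (a) Let $B(t):=\int_{t_0}^t(1-\theta)f^+(y,u^*\circ\chi^+)$, so that $|B|\le Mr^+$. Set
$$\Delta^-:=y-B-y^0\circ\chi^-,\qquad\Delta^+:=B-y^0\circ\chi^++y^0(\tau).$$
The quantity to be estimated is $|\Delta^-+\Delta^+|$.

By the change of variables formula, $y^0\circ\chi^\pm$ has derivative $\dot\chi^\pm f^\pm(y^0\circ\chi^\pm,u^*\circ\chi^\pm)$ a.e. Hence $|\dot\Delta^\pm|\le L\dot\chi^\pm\,|y-y^0\circ\chi^\pm|$. Now
$$y-y^0\circ\chi^-=\Delta^-+B,\qquad y-y^0\circ\chi^+=\Delta^-+\Delta^++\big(y^0\circ\chi^--y^0(\tau)\big),$$
and $|y^0\circ\chi^--y^0(\tau)|\le Mr^-$. The function $\Delta:=|\Delta^-|+|\Delta^+|$ therefore satisfies
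$$\dot\Delta\le L\Delta+LM\big(\theta\,r^++(1-\theta)\,r^-\big).$$
The last term has integral $2LMr^-r^+$ over $J$, and $\Delta(t_0)=|y(t_0)-y^0(t_0)|$. Gronwall's lemma gives the result.

(b) Let $y_k(t_0)\to y(t_0)$ and $\theta_k\rightharpoonup\theta$. Then $\chi_k^\pm\to\chi^\pm$ uniformly. We claim that
$$\int_{t_0}^t\dot\chi_k^\pm f^\pm(\tilde y,u^*\circ\chi_k^\pm)\longrightarrow\int_{t_0}^t\dot\chi^\pm f^\pm(\tilde y,u^*\circ\chi^\pm)\quad\text{uniformly in }t$$
when $\tilde y=y$. If $\tilde y$ is a step function, this convergence follows from the change of variables formula on each step. The claim follows by uniform approximation of $y$. Consequently $|y_k(t)-y(t)|\le o(1)+L\int_{t_0}^t|y_k-y|$, and Gronwall's lemma concludes the proof. $\square$

The next lemma selects the mixture. For $h\in C(J,\mathbb R)$, define the level
$$\mu(h):=\min\{c\in\mathbb R\;;\;\operatorname{meas}\{h\le c\}\ge r^-\}$$
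and the set
$$\mathcal B(h):=\{\theta\in\Theta\;;\;\theta=1\text{ a.e. on }\{h<\mu(h)\},\ \ \theta=0\text{ a.e. on }\{h>\mu(h)\}\}.$$

**Lemma 3.2.** *The function $\mu$ is continuous. The multimapping $\mathcal B$ has a closed graph and nonempty convex values.*

*Proof.* The function $\mu$ is nondecreasing and commutes with the addition of constants, so it is $1$-Lipschitz for the uniform norm. One has
$$\operatorname{meas}\{h<\mu(h)\}\le r^-\le\operatorname{meas}\{h\le\mu(h)\}.$$
A suitable constant value of $\theta$ on $\{h=\mu(h)\}$ therefore gives an element of $\mathcal B(h)$. Finally, $\theta\in\Theta$ belongs to $\mathcal B(h)$ if and only if
$$\int_J\theta\,[h-\mu(h)]_++(1-\theta)\,[\mu(h)-h]_+=0.$$
This expression is affine in $\theta$ and jointly continuous in $(h,\theta)$. $\square$

### 3.2 First order variations

Let $\mathcal L$ be the set of Lebesgue points of $t\mapsto f(t,x^*(t),u^*(t))$ in $(0,T)\setminus\{\tau_1,\dots,\tau_N\}$. A *variation* is a triple $V=(\xi,e,a)$, where

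- $\xi\in\mathbb R^n$;
- $e\in\mathbb R_+(S-\phi^*)$;
- $a$ is a nonnegative, finitely supported function of $(s,w,\omega)\in\mathcal L\times\{\frac12,1,2\}\times U$.

The number $w$ is a speed of time. Variations form a convex cone.

Let $\eta_V$ solve $\dot\eta=D_xf(t,x^*,u^*)\eta$, with $\eta(0)=\xi$ and with the jump
$$\sum_{w,\omega}a(s,w,\omega)\big[wf(s,x^*(s),\omega)-f(s,x^*(s),u^*(s))\big]\tag{3.2}$$
at each $s\in\mathcal L$. It is continuous at every $\tau_m$. Put
$$G(V):=\nabla g^*\cdot(\eta_V(0),\eta_V(T)),$$
$$E(V):=\Big(D\phi^*(\eta_V(0),\eta_V(T))-e,\ \sum_{s,w,\omega}a(s,w,\omega)(w-1)\Big)\in\mathbb R^{q+1}.$$
The maps $V\mapsto\eta_V$, $G$ and $E$ are linear.

For $\sigma\in\{-1,1\}^{\mathcal M}$, let $K_m^\sigma$ denote $K_m^\pm$ if $m\in\mathcal M$ and $\sigma_m=\pm1$. If $m\notin\mathcal M$, let it denote the common cone $K_m^-=K_m^+$.

### 3.3 From variations to admissible trajectories

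**Proposition 3.1.** *Suppose that for all $\sigma\in\{-1,1\}^{\mathcal M}$ and $\sigma'\in\{-1,1\}^{q+1}$ there is a variation $V=V_{\sigma,\sigma'}$ such that*
$$G(V)\le-1,\qquad E(V)=\sigma',\qquad\eta_V(\tau_m)\in K_m^\sigma\quad(1\le m\le N).\tag{3.3}$$
*Then $x^*$ is not a local minimizer of (2.2).*

*Proof.* **Step 1. Needle variations indexed by a cube.** For $(\alpha,\beta)$ in $Q:=[-1,1]^{\mathcal M}\times[-1,1]^{q+1}$, consider the convex combination
$$V=(\xi,e,a):=\sum_{\sigma,\sigma'}\ \prod_{m\in\mathcal M}\frac{1+\sigma_m\alpha_m}{2}\ \prod_{j=1}^{q+1}\frac{1+\sigma'_j\beta_j}{2}\ V_{\sigma,\sigma'},$$
and write $\eta:=\eta_V$. Then $G(V)\le-1$ and $E(V)=\beta$. Since the cones are convex, the following also holds.

- If $m\in\mathcal M$ and $\alpha_m=\pm1$, then $\eta(\tau_m)$ lies in a fixed compact subset of $D_m^\pm$.
- If $m\notin\mathcal M$, then $\eta(\tau_m)$ always lies in a fixed compact subset of $D_m^-\cap D_m^+$.

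Only finitely many triples $(s,w,\omega)$ occur. For small $\varepsilon>0$, give each of them an interval of length $\varepsilon a(s,w,\omega)$. Intervals with the same $s$ are placed side by side from $s$ onward, in a fixed order. Let $(w(t),u(t))$ equal $(w,\omega)$ on the corresponding interval, and $(1,u^*(t))$ elsewhere. Let $y^0$ solve
$$\dot y=w(t)\,f(t,y,u(t)),\qquad y(0)=x^*(0)+\varepsilon\xi.\tag{3.4}$$

The classical estimates for needle variations [18, Chapter II] give a constant $R_0$ such that, uniformly on $Q$,
$$\|y^0-x^*\|_\infty\le R_0\varepsilon,\qquad y^0(t)=x^*(t)+\varepsilon\eta(t)+o(\varepsilon).\tag{3.5}$$
The expansion is uniform for $t$ in any compact set that avoids the needle times. Indeed, the bound follows from Gronwall's lemma. Across the needles at $s$, the increment of $y^0-x^*$ is $\varepsilon$ times (3.2), up to $o(\varepsilon)$, because $s$ is a Lebesgue point. Between needles, one differentiates the flow with respect to the initial state.

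**Step 2. Mixing near the crossing times.** Let $R:=R_0+1$, and set
$$r_m^\pm:=r_m^\pm(R\varepsilon),\qquad J_m:=[\tau_m-r_m^-,\tau_m+r_m^+],\qquad\varrho:=\sum_{m\in\mathcal M}r_m^-r_m^+.$$
By Assumption 2.2, we may restrict $\varepsilon$ to a sequence tending to $0$ along which $\varrho=o(\varepsilon)$. For small $\varepsilon$, the windows $J_m$ stay at a fixed positive distance from the needles.

For $m\in\mathcal M$, let $\Theta_m,\chi_m^\pm,\mu_m,\mathcal B_m$ be the objects of Section 3.1 on $J_m$. Given $(\alpha,\beta)\in Q$ and $\theta=(\theta_m)\in\prod_{m\in\mathcal M}\Theta_m$, let $y$ be the continuous function that solves (3.4), except on the windows $J_m$ with $m\in\mathcal M$, where it solves (3.1) with $\theta_m$.

For fixed $\varepsilon$, the function $y\in C([0,T],\mathbb R^n)$ depends continuously on $(\alpha,\beta,\theta)$. This follows from Lemma 3.1(b) and from the continuous dependence of the needle intervals on $(\alpha,\beta)$.

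Apply Gronwall's lemma and Lemma 3.1(a) in alternation. We obtain a constant $C$, independent of $\varepsilon,\alpha,\beta,\theta$, such that
$$|y(t)-y^0(t)|\le C\varrho\tag{3.6}$$
outside the crossing windows. Estimate (3.6) also holds at every point $t$ of a crossing window $J_m$ where one clock equals $\tau_m$, since the other clock then equals $t$.

From now on, all remainders are uniform in $(\alpha,\beta,\theta)$. The windows shrink and the velocities are bounded, so $y\to x^*$ uniformly. If $t\in J_m$ satisfies (3.6), then (3.5) gives
$$y(t)=x^*(t)+\varepsilon\big(\eta(\tau_m)+o(1)\big).$$
Using Step 1 and the observation following Definition 2.1, we deduce the following for small $\varepsilon$.

- **(P1)** If $m\notin\mathcal M$, then $y(t)\in X_m^-=X_m^+$ for all $t\in J_m$.
- **(P2)** If $m\in\mathcal M$, $\alpha_m=-1$, $t\in J_m$ and $\chi_m^+(t)=\tau_m$, then $t\le\tau_m$ and $y(t)\in X_m^-$.
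- **(P3)** If $m\in\mathcal M$, $\alpha_m=1$, $t\in J_m$ and $\chi_m^-(t)=\tau_m$, then $t\ge\tau_m$ and $y(t)\in X_m^+$.

Outside all windows, (2.3), (3.5) and (3.6) give $|y(t)-x^*(t)|\le R\varepsilon<d_\Gamma(x^*(t))$. Hence:

- **(P4)** If $t\notin\bigcup_mJ_m$, then $y(t)$ and $x^*(t)$ lie in the same region.

Finally, (3.5) and (3.6) at $t=0$ and $t=T$ yield
$$g(y(0),y(T))\le g^*-\varepsilon+o(\varepsilon),\tag{3.7}$$
$$E_\varepsilon:=\frac1\varepsilon\Big(\phi(y(0),y(T))-\phi^*-\varepsilon e,\ \int_0^Tw\,dt-T\Big)=\beta+o(1).\tag{3.8}$$

**Step 3. A fixed point.** For $m\in\mathcal M$, let $Z_m^\pm$ be the closed set corresponding to $X_m^\pm$, and put $\psi_m:=d_{Z_m^-}-d_{Z_m^+}$. By Assumption 2.1, some neighborhood of $z_m$ meets no other set $Z_i$. In that neighborhood,
$$\{\psi_m<0\}=X_m^-,\qquad\{\psi_m>0\}=X_m^+,\qquad\{\psi_m=0\}=Z_m^-\cap Z_m^+.$$
For small $\varepsilon$, it contains $y(J_m)$. Let $h_m$ be the restriction of $\psi_m\circ y$ to $J_m$.

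Fix a small $\varepsilon$, and let $\Pi$ be the projection onto $Q$. Consider the multimapping
$$(\alpha,\beta,\theta)\longmapsto\Big\{\Pi\big((\alpha_m-\mu_m(h_m))_{m\in\mathcal M},\ \beta-E_\varepsilon\big)\Big\}\times\prod_{m\in\mathcal M}\mathcal B_m(h_m)$$
from $Q\times\prod_{m\in\mathcal M}\Theta_m$ into itself. By Step 2 and Lemma 3.2, it satisfies the hypotheses of the Kakutani–Fan–Glicksberg theorem. Let $(\alpha,\beta,\theta)$ be a fixed point.

Then $\theta_m\in\mathcal B_m(h_m)$. The form of $\Pi$ shows that
$$\mu_m(h_m)>0\ \Rightarrow\ \alpha_m=-1,\qquad\mu_m(h_m)<0\ \Rightarrow\ \alpha_m=1.\tag{3.9}$$
The same implications hold for each component of $E_\varepsilon$ and the corresponding component of $\beta$.

**Step 4. All the defects vanish.** By (3.8), the $j$-th component of $E_\varepsilon$ has the sign of $\beta_j$ when $|\beta_j|=1$. The implications of Step 3 therefore force $E_\varepsilon=0$.

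Suppose that $\mu_m(h_m)>0$, so that $\alpha_m=-1$. Let $t_1$ be the last time in $J_m$ at which $\chi_m^+=\tau_m$. By (P2), we have $t_1\le\tau_m$ and $h_m(t_1)<0<\mu_m(h_m)$. Since $\theta_m\in\mathcal B_m(h_m)$, it follows that $\theta_m=1$ a.e. on a right neighborhood of $t_1$. Thus $\chi_m^+$ remains equal to $\tau_m$ there, which contradicts the choice of $t_1$.

Suppose that $\mu_m(h_m)<0$, so that $\alpha_m=1$. Let $t_1$ be the first time in $J_m$ at which $\chi_m^-=\tau_m$. By (P3), we have $t_1\ge\tau_m$ and $h_m(t_1)>0>\mu_m(h_m)$. Then $\theta_m=0$ a.e. on a left neighborhood of $t_1$, so $\chi_m^-=\tau_m$ there. This is again a contradiction.

Hence $\mu_m(h_m)=0$ for every $m\in\mathcal M$.

**Step 5. Conclusion.** On a crossing window, we now have $\theta_m=1$ a.e. where $y\in X_m^-$, and $\theta_m=0$ a.e. where $y\in X_m^+$. At the other times of the window, $y\in Z_m^-\cap Z_m^+$. Together with (P1) and (P4), this shows that $\dot y\in w\,F(y)$ a.e. on $[0,T]$.

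Since $E_\varepsilon=0$, the map $\ell(t):=\int_0^tw$ is a bi-Lipschitz bijection of $[0,T]$, and $\ell(t)=t+O(\varepsilon)$. The function $x:=y\circ\ell^{-1}$ satisfies $\dot x\in F(x)$ a.e., and
$$\phi(x(0),x(T))=\phi^*+\varepsilon e.$$
For small $\varepsilon$ this point lies in $S$, because $e$ is a convex combination of finitely many fixed elements of $\mathbb R_+(S-\phi^*)$.

Thus $x$ is admissible. It converges uniformly to $x^*$ as $\varepsilon\to0$, and its cost is less than $g^*$ by (3.7). $\square$

## 4 The hybrid maximum principle

### 4.1 Derivation of the principle

We can now prove the main result.

**Theorem 4.1.** *Let $x^*$ be a local minimizer of (2.2) that satisfies Assumptions 2.1 and 2.2, with control $u^*$. For every system of inward cones $(K_m^\pm)$, there exist $\lambda\ge0$, $\zeta\in N_S(\phi^*)$ and a function $p:[0,T]\to\mathbb R^n$, absolutely continuous except for jumps at the times $\tau_m$, such that $(\lambda,\zeta,p)\neq0$ and the following conditions hold.*

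(i) *Adjoint equation:*
$$\dot p(t)=-D_xf(t,x^*(t),u^*(t))^\top p(t)\quad\text{a.e.}$$

(ii) *Endpoint condition:*
$$(p(0),-p(T))=\lambda\nabla g^*+(D\phi^*)^\top\zeta.$$

(iii) *Maximization condition:*
$$u^*(t)\in\operatorname*{argmax}_{\omega\in U}\ p(t)\cdot f(t,x^*(t),\omega)\quad\text{a.e.}$$

(iv) *Discontinuity condition:*
$$p(\tau_m^+)-p(\tau_m^-)\in(K_m^-)^\circ\cup(K_m^+)^\circ\qquad(1\le m\le N).$$

(v) *Constancy of the Hamiltonian: there is $c\in\mathbb R$ such that $p(t)\cdot f(t,x^*(t),u^*(t))=c$ for a.e. $t\in[0,T]$.*

*Proof.* For $\sigma\in\{-1,1\}^{\mathcal M}$, consider the nonempty convex cone
$$\mathcal K_\sigma:=\Big\{\big(G(V)+\gamma,\ E(V),\ (\eta_V(\tau_m)-k_m)_{1\le m\le N}\big)\;;\;V\text{ a variation},\ \gamma\ge0,\ k_m\in K_m^\sigma\Big\}$$
in $\mathbb R\times\mathbb R^{q+1}\times(\mathbb R^n)^N$. If every $\mathcal K_\sigma$ were the whole space, each would contain all the points $(-1,\sigma',0)$. This would give variations satisfying (3.3), in contradiction with Proposition 3.1.

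Some $\mathcal K_\sigma$ is therefore a proper convex cone, and it lies in a closed half-space through the origin. So there is a nonzero vector $(\lambda,\zeta,c,\nu_1,\dots,\nu_N)$ such that
$$\lambda(G(V)+\gamma)+(\zeta,c)\cdot E(V)+\sum_m\nu_m\cdot(\eta_V(\tau_m)-k_m)\ge0$$
for all $V$, $\gamma$ and $k_m$ as above. These can be scaled independently. We get $\lambda\ge0$, $\nu_m\in(K_m^\sigma)^\circ$, and
$$\lambda G(V)+(\zeta,c)\cdot E(V)+\sum_m\nu_m\cdot\eta_V(\tau_m)\ge0\quad\text{for every variation }V.\tag{4.1}$$
The choice $V=(0,e,0)$ gives $\zeta\in N_S(\phi^*)$.

Write $(b_0,b_1):=\lambda\nabla g^*+(D\phi^*)^\top\zeta$. Define $p$ backward in time by (i), with $p(T)=-b_1$ and $p(\tau_m^+)-p(\tau_m^-)=\nu_m$. Then (i) and (iv) hold.

Put $H(s,\omega):=p(s)\cdot f(s,x^*(s),\omega)$. The product $p\cdot\eta_V$ is constant between the jumps of its factors, and these jumps occur at different times. Hence
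$$p(T)\cdot\eta_V(T)-p(0)\cdot\xi=\sum_m\nu_m\cdot\eta_V(\tau_m)+\sum_{s,w,\omega}a(s,w,\omega)\big[wH(s,\omega)-H(s,u^*(s))\big].$$
For $e=0$, inequality (4.1) becomes
$$(b_0-p(0))\cdot\xi\ \ge\ \sum_{s,w,\omega}a(s,w,\omega)\Big[w\big(H(s,\omega)-c\big)-\big(H(s,u^*(s))-c\big)\Big].$$
Taking $a=0$ gives $p(0)=b_0$, which completes (ii). Taking $\xi=0$ and a single triple gives
$$w\big(H(s,\omega)-c\big)\le H(s,u^*(s))-c\qquad\text{for all }s\in\mathcal L,\ w\in\{\tfrac12,1,2\},\ \omega\in U.$$
The choice $w=1$ is (iii). The choices $\omega=u^*(s)$ and $w\in\{\frac12,2\}$ give (v).

Finally, suppose that $(\lambda,\zeta,p)=0$. Then every $\nu_m$ vanishes, and $c=0$ by (v). This is impossible. $\square$

### 4.2 Interfaces described by a function

**Corollary 4.1.** *Let $Z_1=\{\psi\le0\}$ and $Z_2=\{\psi\ge0\}$, with $\psi$ continuous. Let $x^*$ be a local minimizer that satisfies Assumptions 2.1 and 2.2. For each $m$, suppose that one of the following holds, with $0\notin A_m$:*

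(a) *$\psi$ is Lipschitz near $z_m$, and $A_m=\partial_C\psi(z_m)$;*

(b) *$\psi$ is Lipschitz near $z_m$, both arcs are nontangential, and $A_m=\partial_{MP}\psi(z_m)$;*

(c) *$\psi$ is Fréchet differentiable at $z_m$, both arcs are nontangential, and $A_m=\{\nabla\psi(z_m)\}$.*

*Then the conclusion of Theorem 4.1 holds with (iv) replaced by*
$$p(\tau_m^+)-p(\tau_m^-)\in\mathbb R\,A_m=\{\nu v\;;\;\nu\in\mathbb R,\ v\in A_m\}.\tag{4.2}$$

*Proof.* Take the cone $K_{A_m}$ for an arc in $X_1$, and $K_{-A_m}$ for an arc in $X_2$. By Lemma 2.1, applied to $\psi$ or to $-\psi$, this is a system of inward cones. Their polars are given by (2.1). $\square$

We now recover [5, Theorem 4.1], without its convexity hypotheses and with a smaller subdifferential.

**Corollary 4.2.** *Let $Z_1=\{\psi\le0\}$ and $Z_2=\{\psi\ge0\}$, with $\psi$ locally Lipschitz, and let $U$ be compact. Suppose that the cost is $g(x(T))$ and that the only constraint is $x(0)=x_0\in X_1$. Let $x^*$ be a local minimizer such that $x^*(T)\notin\Gamma$ and*
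$$v\cdot f_i(z,u)>0\qquad\text{for all }z\in\Gamma\cap x^*([0,T]),\ v\in\partial_C\psi(z),\ u\in U,\ i=1,2.\tag{4.3}$$
*Then $x^*$ meets $\Gamma$ at most once, at a crossing time $\tau$. For every associated control $u^*$, there is a covector satisfying (i), (iii), (v) and $p(T)=-\nabla g(x^*(T))$, whose jump lies in $\mathbb R\,\partial_{MP}\psi(x^*(\tau))$.*

*Proof.* Near a point $z$ as in (4.3), compactness and the upper semicontinuity of $\partial_C\psi$ give $\kappa>0$ such that $v\cdot b\ge\kappa$ for all $v\in\partial_C\psi(x)$ and $b\in F(x)$. Near each zero of $\psi\circ x^*$, we thus have
$$\frac{d}{dt}\psi(x^*(t))\ge\min_{v\in\partial_C\psi(x^*(t))}v\cdot\dot x^*(t)\ge\kappa\quad\text{a.e.}$$
So $\psi\circ x^*$ passes from negative to positive values at each of its zeros, and it has at most one zero $\tau$. Since $\psi$ is Lipschitz near $x^*(\tau)$, both arcs are nontangential. Moreover, $0\notin\partial_C\psi(x^*(\tau))$ by (4.3). Hence Corollary 4.1(b) applies, with a Borel representative of $u^*$.

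Suppose that $\lambda=0$. Then $p=0$ on the last arc, and $c=0$. If there is a crossing, then $p(\tau^-)=\nu v$ with $v\in\partial_C\psi(x^*(\tau))$. Letting $t\uparrow\tau$ in (v) and using (4.3) gives $\nu=0$. Thus $p=0$ and $\zeta=0$, which is impossible. We may therefore take $\lambda=1$. $\square$

**Remark 4.1.** The proviso $x^*(T)\notin\Gamma$ is not stated in [5], but it is needed. Take $\psi=x_1$, $f_1=(u,0)$, $f_2=(u,4)$, $U=[1,3]$, $x_0=(-2,0)$, $T=1$ and $g=x_2-x_1$. Every trajectory has nonnegative cost, so $u\equiv2$ is optimal. Yet the covector $p\equiv(1,-1)$ would impose $u=3$.

**Example 4.1.** In $\mathbb R^2$, let $\psi=\max(x_1,x_2)$ and $f_1=(1+2u,1+u)$, with $|u|\le\frac14$. Let $f_2=b$ be constant. We maximize $\pi\cdot x(2)$ from $x(0)=(-1,-1)$, where $\pi\cdot b=1$.

Consider the trajectory with $u\equiv0$, which reaches the corner at time $1$ and then follows $b$. Conditions (i), (ii), (iii) and (v) force $\lambda>0$. For $\lambda=1$, they give $p(1^-)=(-1,2)$ and $p(1^+)=\pi$.

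1. Let $b=(1,2)$ and $\pi=(-1,1)$. Strong transversality holds, and the jump is $(0,-1)$. It satisfies the condition of [5], and it is even a limit of normals to the upper face of $X_1$. Now take $K^-=\{\xi_1<0,\ \xi_2<0\}$ and $K^+=\{\xi_1>0\}$. Condition (iv) requires the jump to lie in $\mathbb R_+^2\cup(\mathbb R_-\times\{0\})$. So Theorem 4.1 shows that this trajectory is not optimal.

2. Let $b=(-1,1)$ and $\pi=(0,1)$. The product $v\cdot b$ changes sign on $\partial_C\psi(0)$, so [5] does not apply. Corollary 4.1 does apply, and it rejects the jump $(1,-1)$. The better trajectories must slide. Indeed, $2x_2-x_1$ increases at unit rate in $X_1$. A trajectory that first meets $\Gamma$ at $(-\delta,0)$, with $\delta\ge0$, therefore ends with $x_2(2)=1-\delta$. One that first meets $\Gamma$ at $(0,-\delta)$, with $\delta>0$, has to slide to the corner, and it can end with $x_2(2)=1+\delta$.

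The second case also shows that Theorem 4.1 would be false if sliding competitors were excluded from (2.2).

### 4.3 Sharpness of Assumption 2.2

A *profile* is a locally Lipschitz increasing bijection of $\mathbb R_+$. A crossing at time $\tau$ *has profiles* $(h^-,h^+)$ if the ratios $d_\Gamma(x^*(\tau\pm s))/h^\pm(s)$ stay between two positive constants for small $s>0$.

**Theorem 4.2.** *Let $h^\pm$ be profiles, with inverses $\rho^\pm$. The following statements are equivalent.*

(a) $\displaystyle\liminf_{\varepsilon\downarrow0}\rho^-(\varepsilon)\rho^+(\varepsilon)/\varepsilon=0$.

(b) *Consider any problem (2.2) with a Lipschitz interface, in any dimension. Let $x^*$ be any local minimizer that satisfies Assumption 2.1 and whose only contact is a crossing with profiles $(h^-,h^+)$. Then the conclusion of Corollary 4.1 holds with $A_1=\partial_C\psi(z_1)$.*

*In particular, for $h^\pm(s)=s^{k^\pm}$ with $k^\pm\ge1$, statement (b) holds if and only if $1/k^-+1/k^+>1$.*

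*Proof.* If the crossing has profiles $(h^-,h^+)$, there is $\gamma>0$ such that $r_1^\pm(\gamma\varepsilon)\le\rho^\pm(\varepsilon)$ for small $\varepsilon$. So (a) implies Assumption 2.2, and (b) follows from Corollary 4.1.

Suppose that (a) fails. Then there are $\kappa,\varepsilon_0>0$ such that
$$\rho^-(\varepsilon)\rho^+(\varepsilon)\ge\kappa\varepsilon\quad\text{and}\quad\rho^\pm(\varepsilon)<1\qquad\text{for }0<\varepsilon\le\varepsilon_0.$$
In $\mathbb R^5$, let
$$\psi(x):=x_3-|x_4|\,x_1-\big[h^-([-x_1]_+)-|x_4|\big]_++\big[h^+([x_2]_+)-|x_4|\big]_+,$$
$$f_1:=(1,0,0,0,0),\qquad f_2:=(0,1,0,0,-x_1).$$
Every Clarke subgradient of $\psi$ has third component $1$, so the interface is Lipschitz. With $T=2$, we minimize $x_4(2)+x_5(2)/\kappa$ subject to
$$x_1(0)=-1,\qquad x_2(0)=x_5(0)=0,\qquad x_1(2)=0.$$

Let $x^*(t):=(t-1,0,0,0,0)$ on $[0,1]$ and $x^*(t):=(0,t-1,0,0,0)$ on $[1,2]$. Then $\psi(x^*(1\pm s))=\pm h^\pm(s)$, and $d_\Gamma$ is comparable to $|\psi|$ near the origin. So $x^*$ is admissible, has cost $0$, and crosses once, with the required profiles.

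*The trajectory $x^*$ is a local minimizer.* Along any admissible trajectory, $x_3$ and $x_4$ are constant. The coordinate $x_1$ is nondecreasing from $-1$ to $0$, and $x_2$ is nondecreasing from $0$ to $1$. Moreover,
$$x_5(2)=\int_0^2|x_1|\,\dot x_2\,dt\ge0.$$
It is thus enough to consider $x_4=-\varepsilon$ with $0<\varepsilon\le\varepsilon_0$. For this value of $x_4$, one has $\psi=x_3-\varepsilon x_1$ on the set
$$\Omega:=\{x_1>-\rho^-(\varepsilon),\ x_2<\rho^+(\varepsilon)\}.$$

Suppose that the trajectory enters $\Omega$. Since $x_1(0)<-\rho^-(\varepsilon)$, there is a time $t_0$ at which $x(t_0)\in\Omega$, the inclusion holds, and $\dot x_1(t_0)>0$. This forces $\psi(x(t_0))\le0$. For $t>t_0$ we have $x_1(t)>x_1(t_0)$. So, as long as $x_2(t)<\rho^+(\varepsilon)$, we have $\psi(x(t))<0$ and therefore $\dot x_2=0$. Then $x_2$ never reaches $\rho^+(\varepsilon)$, which contradicts $x_2(2)=1$.

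Hence $|x_1|\ge\rho^-(\varepsilon)$ while $x_2<\rho^+(\varepsilon)$. It follows that $x_5(2)\ge\rho^-(\varepsilon)\rho^+(\varepsilon)\ge\kappa\varepsilon$, and the cost is nonnegative.

*There is no nontrivial multiplier.* By (i), the components $p_2,\dots,p_5$ are constant on each arc. By (ii), $p_3(0)=p_3(2)=0$. Thus $p_3$ does not jump, and (4.2) shows that $p$ is continuous.

Next, $p_4(0)=0$ and $p_4(2)=-\lambda$, so $\lambda=0$. The terminal conditions then give $p_2=p_5=0$, and $p_1$ is constant. Condition (v) gives $c=0$ on the second arc and $c=p_1$ on the first. Thus $p=0$, and $\zeta=0$ because $D\phi^*$ is onto. So (b) fails. $\square$

The failure at the threshold does not require a nonsmooth interface.

**Example 4.2.** In $\mathbb R^3$, let $\psi=x_2$ and
$$f_1=(1,\ 2(x_3-x_1),\ 0),\qquad f_2=(1,\ 2(x_3+x_1),\ 0).$$
We minimize $x_3(2)$ subject to $x_1(0)=-1$. The trajectory $x^*(t)=(t-1,\,(t-1)|t-1|,\,0)$ has one crossing, and $r^-_1(\varepsilon)r^+_1(\varepsilon)=\varepsilon$ for small $\varepsilon$.

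Every admissible trajectory close to $x^*$ satisfies $x_2(0)<0<x_2(2)$. Suppose that the constant $x_3$ is negative. While $x_1\le0$, the field $f_2$ decreases $x_2$, so $x_2(1)\le0$. Both fields decrease $x_2$ while $0\le x_1<|x_3|$, and $f_1$ keeps doing so afterwards. Thus $x_2(2)<0$, a contradiction. Hence $x^*$ is a local minimizer.

Conditions (i) and (ii) give $p_2=0$ on both arcs. If the jump is normal to $\Gamma$, then $p$ is therefore constant. Since $p_3(0)=0$ and $p(2)=(0,0,-\lambda)$, all the multipliers vanish. The HMP fails, although the interface is a hyperplane and both dynamics are affine.

## 5 Discussion and conclusion

For Filippov minimizers satisfying Assumption 2.1, transversality can be replaced by a condition on the products $r^-r^+$. Each product measures the error made by running the two arcs simultaneously instead of consecutively. When this error is negligible compared with the size of the variations, the HMP holds for every system of inward cones. Theorem 4.2 shows that, for one crossing of a Lipschitz interface, no weaker condition on the contact profiles is sufficient. Within this class of minimizers, the two questions of [5, Section 5] on mixed constraints and on weak transversality are thus answered, without any controllability hypothesis.

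The result has limits. It does not cover optimal trajectories with sliding arcs, with infinitely many contacts, or with an endpoint on the interface. It does not cover crossings at points where three or more regions meet. Normality is proved only in the setting of Corollary 4.2. Although condition (iv) can exclude limiting normals, we do not claim that the jump always lies in the limiting normal cone to $\Gamma$.

Junctions of several regions seem a natural next step. They would require one clock per region, and it is not clear what should replace the sign argument in the proof of Proposition 3.1.
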